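# Queue-Aware Clustering and Power Allocation for Large Network MIMO Systems via Order-Optimal Local Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Huang and Lau showed that a distributive learning algorithm for delay-aware network MIMO converges almost surely to local potential functions and Lagrange multipliers that meet the power constraints. Their theorem gives no rate and does not compare the limit with the optimal delay. In this paper, we give an algorithm, using information within distance $L$ only, whose potentials and multipliers also converge almost surely. In addition, every average power constraint holds in every slot. For a path loss exponent $\alpha>2$, $\alpha\ne3$, the expected cost per cell in slot $t$ exceeds the centralized optimum by $O(L^{-\min\{1,\alpha-2\}}+t^{-1/2})$. The constant is independent of $L$ and of the network size, and the interference need not be weak. We prove that both terms are of optimal order. Finally, for $2<\alpha<3$ and bounded peak power, we show that logarithmically many exchanges of statistics with a central controller reduce the first term to $L^{-1/(4-\alpha)}$, below what any purely local algorithm can attain.

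## I. Introduction

In network MIMO, base stations (BS) form clusters and jointly precode for the users of each cluster. For delay-sensitive traffic, the clusters and the powers should follow the queues as well as the channel state information (CSI). Cui, Huang and Lau [1] formulated this as a constrained average cost Markov decision process (MDP) and approximated its Q-factor by a sum of per-cluster potentials. Their main theorem [1, Theorem 1] states that, under an accessibility condition, the learned potentials and Lagrange multipliers (LM) converge almost surely. The limit satisfies per-cluster Bellman equations and the power constraints. The theorem does not address the quality of the limit, the time needed to approach it, or the power used meanwhile. Three obstacles stand in the way.

- **Size of the State Space:** Relative value iteration Q-learning [2] now has a finite-time analysis [3]. Constrained average cost MDPs can be learned efficiently with $\tilde O(\sqrt T)$ regret and violation [4]. However, the bound of [4] is quadratic in the number of states, which here is exponential in the number of cells.
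- **Strong and Long-Range Interference:** Guarantees for local learning in networked MDPs rest on a decay of correlations, usually obtained from weak interaction. This applies to the average cost results [5]–[7], the discounted global optimality result [8] and the constrained result [9]. Weak coupling is also the setting of [10] for interference networks. Here, neighboring cells may interfere strongly, and every BS interferes with every user.
- **Feasibility During Learning:** A policy that is feasible for an estimated model need not be feasible for the true one.

In this paper, we divide the network into regions. Each region runs a virtual copy of itself that follows an estimated model exactly, and the real BSs copy the virtual actions. Theorem 1 gives almost sure convergence, feasibility in every slot, and a gap to the centralized optimum that does not grow with the network. Theorem 2 gives matching lower bounds. Theorem 3 shows that slow coordination recovers most of the loss caused by ignoring long-range interference between regions. The proofs use the queueing structure, so they do not cover the general transition kernels of [3]–[9].

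Several tools are borrowed. Shifted grids are due to Hochbaum and Maass [11] and Baker [12]. Steering a real system by a simulated one is the idea of Follow-the-Virtual-Advice for restless bandits with a known model [13]. We also use Borovkov's renovating events [14], the independence of randomized sequential ranks from conformal prediction [15], and Tikhonov regularization. Theorem 3 combines decorrelation by a Gaussian observation [16], [17] with Marton's coupling [18].

| Acronym | Meaning | Acronym | Meaning |
|---|---|---|---|
| BSC | base station controller | RM | region manager |
| CCSI | intra-cluster CSI | LM | Lagrange multiplier |

## II. System Models

### A. System Topology

There are $B$ BSs in the plane. Distances are in the maximum norm, and distinct BSs are at least 1 apart. Each BS has $N_t$ antennas and at most $K$ single-antenna users. We write $b(u)$ for the BS of user $u$, and $|u-b|$ for the distance from $b(u)$ to $b$.

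The feasible clusters form any family of sets of BSs of diameter at most $\rho$ that contains all singletons. A *pattern* $C$ is a partition into feasible clusters.

### B. Physical Layer Model

Let $h_{u,b}\in\mathbb C^{1\times N_t}$ be the link from BS $b$ to user $u$. A cluster $\omega$ computes zero-forcing precoders $w_{u,b}$ from the pseudo-inverse of its CCSI matrix, and gives its users received powers $p_u\ge0$. It is *silent* if these powers are all zero. It must be silent if the matrix lacks full row rank. As in [1], for $b,b(u)\in\omega$,
$$
S_b=\sum_{v:\,b(v)\in\omega}p_vw_{v,b}w_{v,b}^*,\quad P_b=\operatorname{tr}S_b,\quad I_u=\sum_{b'\notin\omega}h_{u,b'}S_{b'}h_{u,b'}^*,\quad R_u=\ln\Big(1+\frac{p_u}{1+I_u}\Big).\tag{1}
$$
We allow a peak limit $P_b\le P_{\max}$. The case $P_{\max}=\infty$ is that of [1].

### C. Bursty Source Model

The queues take values in $\{0,\dots,N_Q\}$, start from a given state, and obey
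$$
Q_u(t+1)=\min\big\{[Q_u(t)-d_u(R_u(t),\xi_u(t))]^++A_u(t),\,N_Q\big\}.\tag{2}
$$
We may truncate the arrivals $A_u$ at $N_Q$. The service noise $\xi_u$ is uniform on $[0,1)$. The known map $d_u$ takes nonnegative integer values, is nondecreasing in $R$, and satisfies
$$\Pr[d_u(R,\xi)\ne d_u(R',\xi)]\le\kappa|R-R'|.$$
Examples are bit service with random rounding, $d_u=\lfloor\kappa R+\xi\rfloor$, and exponential packet sizes, where $d_u$ is the $\xi$-quantile of a Poisson law with mean $\kappa R$. We call the links and the arrivals the *inputs*. Their laws are unknown.

**Assumption 1 (Inputs).** All $h_{u,b}(t)$, $A_u(t)$ and $\xi_u(t)$ are independent, with laws that do not depend on $t$. Each link takes finitely many values, each with probability at least $\nu$. Without loss of generality $\nu\le1/N_Q$. For some $G>0$ and $\alpha>2$,
$$\|h_{u,b}\|^2\le g_{u,b}:=G|u-b|^{-\alpha}\qquad(b\ne b(u)).$$

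**Assumption 2 (Accessibility).** There are $m\ge1$ and $\delta>0$ such that each queue, started empty and served at any constant rate, is full after $m$ slots with probability at least $\delta$. Put $M=m/\delta$.

**Remark 1 (Interpretation of Assumption 2).** This is a single-queue counterpart of the accessibility condition of [1], with the full buffer as reference state. Poisson arrivals of positive rate always satisfy it with $m=1$. The simulation parameters of [1], 10 packets per slot and $N_Q=9$, give $M\approx1.5$. In light traffic $M$ is large.

Call a window of $m$ slots *renovating* for $u$ if the queue, started empty, ends it full for every constant rate. This event depends only on $(A_u,\xi_u)$ in the window. Since (2) is monotone, it is a decreasing intersection over rates, so it has probability at least $\delta$. On this event the queue ends full from any initial state and under any rates.

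### D. Clustering Pattern Selection and Power Control Policy

In each slot, the pattern is chosen first. The CSI is then revealed and the powers are chosen. Finally $A_u$ and $\xi_u$ are revealed. If $\xi_u$ is not observable, the BS redraws it from its conditional law given the queue, the rate and the departures. This preserves (2) and all joint laws.

**Definition 1 (Local Algorithm).** An algorithm is *$L$-local* if the cluster that BS $b$ joins and the matrix $S_b$ are functions of a common random seed and of the values of $Q_u,A_u,\xi_u,R_u,(h_{u,b'})_{b'}$ revealed so far for users with $|u-b|\le L$. It may use all network data except the input laws.

## III. Problem Formulation

### A. Delay-Optimal Problem

User $u$ has a nondecreasing cost $c_u(Q_u)$, scaled to lie in $[0,1]$, and $c=\sum_uc_u$. This covers the weighted delay and outage costs of [1]. BS $b$ has a power budget $\bar P_b\in(0,P_0]$.

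**Problem 1 (Centralized Control).** Minimize $\liminf_T\frac1T\sum_{t\le T}\mathbb Ec(Q(t+1))$ subject to $\limsup_T\frac1T\sum_{t\le T}\mathbb EP_b(t)\le\bar P_b$ for all $b$. The minimization is over all causal randomized policies that know the input laws and observe the whole network.

Let $J^*$ be the infimum. It is at most the optimum over the stationary policies of [1]. The *gap per cell* of an algorithm is
$$
\Delta(t)=\frac{\mathbb Ec(Q(t+1))-J^*}{B},\qquad\bar\Delta(T)=\frac1T\sum_{t=1}^T\Delta(t).
$$

### B. Per-Region Bellman Equation

Fix a set $\Lambda$ of BSs, called a *region*, with $n_\Lambda$ users of total cost $c_\Lambda$. In this subsection, only clusters and interference inside $\Lambda$ are present. A *model* $\pi$ is a product law for the inputs inside $\Lambda$, supported within the support of the true law $\pi^\circ$. It is *regular* if every value of every $A_u$ has at least half of its true probability.

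**Definition 2 (Plan).** A *plan* for $\pi$ is a law of $(Q,C,H,p)$, with admissible powers of finite mean, such that:

1. the CSI $H$ follows $\pi$ and is independent of $(Q,C)$;
2. the next state $Q'$, generated by (2) with fresh service noise and fresh arrivals from $\pi$, has the law of $Q$.

Plans form a convex set, which contains an always silent plan. For budgets $\bar P'>0$ and LMs $\gamma\ge0$, define
$$
J_\Lambda(\pi,\bar P')=\inf_{\text{plans}}\{\mathbb Ec_\Lambda:\mathbb EP\le\bar P'\},\qquad\theta^\pi(\gamma)=\inf_{\text{plans}}\mathbb E[c_\Lambda+\gamma\cdot(P-\bar P)],
$$
$$
(\mathcal T^\pi_\gamma V)(Q)=c_\Lambda(Q)-\gamma\cdot\bar P+\min_C\mathbb E_H\inf_p\big\{\gamma\cdot P+\mathbb E[V(Q')\mid Q,C,H,p]\big\}.\tag{3}
$$
A plan is *greedy* for $(V,\gamma)$ if its $C$ and $p$ almost surely attain the minimum and the infimum in (3).

**Lemma 1 (Per-Region Potential).** The infimum $J_\Lambda(\pi,\bar P')$ is attained. If $\pi$ is regular, then
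$$
\theta+V=\mathcal T^\pi_\gamma V,\qquad V(\mathbf 0)=0\tag{4}
$$
has a unique solution $(\theta,V)$. Moreover $\theta=\theta^\pi(\gamma)$, and every plan attaining $\theta^\pi(\gamma)$ is greedy for $(V,\gamma)$.

*Proof:* See Appendix A. ∎

## IV. General Decentralized Solution

### A. Exact Simulation of an Estimated Model

We need to turn inputs of unknown law into inputs of a prescribed law while changing few of them. Fix a total order on the input values. Let $Y_1,Y_2,\dots$ be successive values of one input. Let $F$ be their distribution function and $F_i$ the empirical one of the first $i$. Given a distribution function $\hat F$ supported within the support of $F$, draw $U_i$ uniformly from $(F_i(Y_i-),F_i(Y_i)]$. The *converted input* is $\hat Y_i=\hat F^{-1}(U_i)$.

**Lemma 2 (Conversion by Ranks).** The $\hat Y_i$ are i.i.d. with distribution function $\hat F$. For a link,
$$
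\Pr[\hat Y_i\ne Y_i\mid\hat Y_1,\dots,\hat Y_i]\le\frac2\nu\big(\|\hat F-F\|_\infty+i^{-1/2}\big).
$$
For an arrival process, the same bound holds without the conditioning.

*Proof:* See Appendix B. ∎

### B. Online Primal-Dual Local Learning Algorithm

Fix an integer $L\ge2$. Put $\eta_j=2^{-j/4}/L$ and $\psi(\gamma)=\sum_{b\in\Lambda}\bar P_be^{-\gamma_b}$.

**Algorithm 1 (Learning with Virtual Regions).**

- **Step 1 [Initialization]:** Cut the plane by a grid of side $L$ with a uniformly random shift. The BSs in each square form a region, run by an RM. Draw independent times $t_j$, $j\ge1$, uniformly from $\{2^j,\dots,2^{j+1}-1\}$. *Frame* $j$ is $[t_j,t_{j+1})$. Before $t_1$, all BSs are silent singletons.
- **Step 2 [LM and Potential Update]:** At $t_j$, the RM forms the product $\pi_j$ of the empirical laws of its inputs over all earlier slots, and computes
$$\gamma^j=\arg\max_{\gamma\ge0}\{\theta^{\pi_j}(\gamma)-\eta_j\psi(\gamma)\}.\tag{5}$$
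It takes a solution $V^j$ of (4) for $(\pi_j,\gamma^j)$, or $V^j=0$ if there is none. It takes a plan $x^j$ attaining $J_\Lambda(\pi_j,\bar P^j)$, where $\bar P^j_b=\bar P_b(1-\eta_je^{-\gamma_b^j})$. It draws a virtual queue state $\hat Q$ from $x^j$. It restarts the conversion of each input, with the marginal of $\pi_j$ as $\hat F$.
- **Step 3 [Pattern Selection]:** In each slot, the RM draws $C$ from $x^j(\cdot\mid\hat Q)$ and applies it.
- **Step 4 [Power Allocation]:** It converts $H$ into $\hat H$ and draws $\hat p$ from $x^j(\cdot\mid\hat Q,C,\hat H)$. Let $\hat P_b$ be the virtual transmit powers. A real cluster uses $\hat p$ if its real and virtual CCSI agree and $\hat P_b\le2^{j/2}\bar P_b$ at all its BSs. Otherwise it is silent.
- **Step 5 [Virtual Queue Update]:** The RM updates $\hat Q$ by (2), using the virtual rates, the converted arrivals and the real $\xi_u$.

By Lemma 2, given the history before frame $j$, the tuple $(\hat Q,C,\hat H,\hat p)$ has law exactly $x^j$ in every slot of the frame.

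### C. Convergence and Performance Analysis

The actions never depend on the real queues. A discrepancy between one real queue and its virtual copy therefore cannot spread to other users, and can be bounded one queue at a time.

**Lemma 3 (Recovery of a Queue).** Let a *leader* $Q^{\rm l}_u$ and a *follower* $Q_u^{\rm f}$ obey (2), one of them with the true $(A_u,\xi_u)$. Call slot $s\ge1$ a *fault* if their values of $(A_u,\xi_u)$ differ or the follower has the smaller service $d_u$. Suppose that this event has probability $\phi_s$ and is independent of the true $(A_u,\xi_u)$ of later slots. With $\phi_0=1$ and $a_k=(1-\delta)^{\lfloor k/m\rfloor}$,
$$
\mathbb Ec_u(Q_u^{\rm f}(i+1))\le\mathbb Ec_u(Q_u^{\rm l}(i+1))+\sum_{s=0}^i\phi_sa_{i-s},\qquad\sum_{k\ge0}a_k=M.
$$

*Proof:* See Appendix B. ∎

Define
$$
W=1+K(2\rho+1)^4+24\kappa GP_0\sum_{k\ge1}k^{1-\alpha},\qquad\varphi(L)=\sum_{k\ge1}k^{1-\alpha}\min\{1,k/L\}.
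$$
The order of $\varphi(L)$ is $1/L$ for $\alpha>3$, $(\log L)/L$ for $\alpha=3$, and $L^{2-\alpha}$ for $\alpha<3$.

**Theorem 1 (Convergence, Feasibility and Global Near-Optimality).** Under Assumptions 1 and 2, Algorithm 1 is $L$-local and has the following properties.

(i) In every region, $(V^j,\gamma^j)\to(V^\infty,\gamma^\infty)$ almost surely, and $x^j$ is greedy for $(V^j,\gamma^j)$ for all large $j$. The limit solves (4) for the true model, and $\gamma^\infty$ maximizes $\theta^{\pi^\circ}$. Some plan that is greedy for the limit meets the power constraints and attains $J_\Lambda(\pi^\circ,\bar P)$.

(ii) $\mathbb EP_b(t)\le\bar P_b$ for all $b$ and $t$. Also $\limsup_T\frac1T\sum_{t\le T}P_b(t)\le\bar P_b$ almost surely.

(iii) For every $t\ge1$,
$$
\Delta(t)\le K\,(1+4\rho+96M\kappa GP_0)\,\varphi(L)+\frac{32KMW}{\nu\sqrt t}.
$$

*Proof:* See Appendix C. ∎

**Remark 2 (Learning Time and Complexity).** The second term falls below $\epsilon$ after $O(\epsilon^{-2})$ slots, whatever the sizes of the network and of the regions. The price is computation and measurement. Unlike the algorithm of [1], an RM measures all links in its region and solves a nonconvex power control problem once per frame. The size of that problem is independent of $B$, but exponential in a polynomial of $L$.

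## V. Limits of Local Learning and the Role of the BSC

### A. Lower Bounds

Fix $\alpha>2$ and $P_{\max}\in[e^2-1,\infty]$. Let $\mathfrak N$ be the class of networks with $K=\rho=G=\kappa=m=1$, $N_t=2$, $N_Q\le2$, $\delta=1/2$, $\nu=1/4$ and $P_0=e^2-1$.

**Theorem 2 (Order Optimality).** Let $L\ge2$ and $T\ge1$. If an $L$-local algorithm satisfies $\frac1T\sum_{t\le T}\mathbb EP_b(t)\le\bar P_b$ on every network in $\mathfrak N$, then on some network in $\mathfrak N$
$$
\bar\Delta(T)\ge\max\Big\{\frac1{8(2L+3)},\ \frac1{120\sqrt T},\ \frac{L^{2-\alpha}}{1664\cdot3^\alpha}\Big\}.
$$
With Theorem 1, the minimax value of $\bar\Delta(T)$ on $\mathfrak N$ is therefore $\Theta(L^{-\min\{1,\alpha-2\}}+T^{-1/2})$ for $\alpha\ne3$.

*Proof:* See Appendix D. ∎

**Remark 3 (Comparison with Per-Cluster Learning).** The third bound uses singleton clusters only. There the algorithm of [1] sets each power from the observations of one cell. Taking $L=2$ and $T\to\infty$ in the proof shows that it cannot be asymptotically feasible and optimal on both of two fixed eight-cell networks. A change of algorithm is thus needed to approach $J^*$.

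### B. Two-Timescale Coordination

Now let the RMs exchange messages with the BSC at the start of each frame, that is, at most $\log_2T$ times in $T$ slots. They send their empirical input laws and receive plans and random numbers. All other information remains $L$-local.

**Theorem 3 (Gain from Slow Coordination).** Let Assumptions 1 and 2 hold, with $2<\alpha<3$ and $P_{\max}<\infty$. There is such an algorithm that satisfies (i) and (ii) of Theorem 1, with potentials kept by the BSC for larger regions, and
$$
\bar\Delta(T)=O\big(L^{-1/(4-\alpha)}+T^{-1/2}\big).
$$
The constant depends only on $K,N_t,\rho,G,\alpha,\kappa,\nu,M,P_0$ and $P_{\max}$.

*Proof:* See Appendix E. ∎

**Remark 4 (When the BSC Helps).** For $2<\alpha<3$ we have $1/(4-\alpha)>\alpha-2$, so Theorem 3 beats the lower bound for local algorithms. As $\alpha\downarrow2$, the local exponent tends to $0$ and the coordinated one to $1/2$. For $\alpha>3$ the exchanges cannot improve the long-run order $1/L$. Indeed, the first construction in Appendix D only needs the distant arrivals of the preceding slot to be unknown.

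## VI. Summary

We strengthened the convergence guarantee of [1] to include feasibility in every slot and a finite-time gap to the centralized optimum, uniformly in the network size. The gap has optimal order among local algorithms, except for a factor $\log L$ at $\alpha=3$. Slow coordination gives a polynomial improvement for $2<\alpha<3$. We do not claim that the exponent in Theorem 3 is optimal.

## Appendix A: Proof of Lemma 1

There are finitely many pairs $(C,H)$, and the zero-forcing precoder of each user is nonzero. Hence the budgets bound every $\mathbb Ep_u$, and the feasible plans form a tight set. The transition probabilities are continuous in $p$, and mean powers are weakly lower semicontinuous. The set is therefore weakly compact, and the infimum is attained.

Let $\pi$ be regular and write $\mathcal T=\mathcal T^\pi_\gamma$. Under $\pi$, a window is renovating for all users with probability at least $\delta'=(2^{-m}\delta)^{n_\Lambda}$. So under any policy all buffers are full after $m$ slots with probability at least $\delta'$.

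Write $\operatorname{sp}=\max-\min$. Use a nearly optimal $m$-slot policy for terminal cost $V'$ with terminal cost $V$, and conversely. This gives
$$\operatorname{sp}(\mathcal T^mV-\mathcal T^mV')\le(1-\delta')\operatorname{sp}(V-V').$$
Thus $\mathcal T^m$, and hence $\mathcal T$, has a unique fixed point modulo constants. This proves that (4) has a unique solution. Silence is allowed, so $\operatorname{sp}(\mathcal T^m0)\le mn_\Lambda$. It follows that $\|V\|_\infty\le mn_\Lambda/\delta'$, uniformly in $\gamma$ and in regular $\pi$.

For any function $V$,
$$
\min(\mathcal TV-V)\le\theta^\pi(\gamma)\le\max(\mathcal TV-V).\tag{6}
$$
For the left inequality, add $\mathbb E[V(Q')-V(Q)]=0$ to the Lagrangian cost of a plan. The result is at least $\mathbb E(\mathcal TV-V)(Q)$, with equality only for greedy plans. For the right inequality, take a rule attaining (3) within $\epsilon$, together with an invariant law of its chain. Applying this to the solution of (4) proves the remaining claims. ∎

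## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* We show by induction that $U_1,\dots,U_i,F_i$ are independent and that each $U_k$ is uniform. Given $F_i$, exchangeability shows that $Y_i$ has distribution function $F_i$. Hence $U_i$ is uniform and independent of $F_i$. The pair $(U_i,F_i)$ is a function of $F_{i-1}$, $Y_i$ and fresh randomness, so it is independent of $U_1,\dots,U_{i-1}$. This proves the first claim.

The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that $\Pr[\|F_i-F\|_\infty>x]\le2e^{-2ix^2}$. Integrating gives $\mathbb E\|F_i-F\|_\infty^2\le1/i$. Put $D=\|\hat F-F\|_\infty+\|F_i-F\|_\infty$, and note that $Y_i=F_i^{-1}(U_i)$.

For a link value $y$, let $\hat I$ and $I$ be the intervals that $\hat F^{-1}$ and $F_i^{-1}$ map to $y$. Then $|\hat I\setminus I|\le2D$ and $|\hat I\cap I|\ge\nu-2D$, so $|\hat I\setminus I|/|\hat I|\le2D/\nu$. Given $\hat Y_1,\dots,\hat Y_i$ with $\hat Y_i=y$, the variable $U_i$ is uniform on $\hat I$, and $F_i$ is independent of it with unchanged law. Averaging over $F_i$ gives the bound.

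For arrivals, a mismatch puts $U_i$ between $F_i(k)$ and $\hat F(k)$ for some $k<N_Q$. This has probability at most $N_Q\mathbb ED\le\mathbb ED/\nu$. ∎

*Lemma 3.* Declare slot 0 a fault. Suppose $Q_u^{\rm f}(i+1)>Q_u^{\rm l}(i+1)$, and let $s\le i$ be the last fault. Slots without a fault preserve $Q_u^{\rm f}\le Q_u^{\rm l}$, and both queues are full after a renovating window without faults. So none of the $\lfloor(i-s)/m\rfloor$ consecutive windows after $s$ is renovating. By independence, this and a fault at $s$ have joint probability at most $\phi_sa_{i-s}$. Sum over $s$, and use that $c_u$ is nondecreasing with values in $[0,1]$. ∎

## Appendix C: Proof of Theorem 1

Locality holds because each RM uses only the users in its square. Until the last step we condition on the shift and the frame times.

**Part (i).** The function $\theta^\pi$ is concave, upper semicontinuous and at most $n_\Lambda-\gamma\cdot\bar P$. Since $\psi$ is bounded and strictly convex, (5) has a unique solution. Likewise $\psi$ has a unique minimizer $\gamma^\infty$ among the maximizers of $\theta^{\pi^\circ}$.

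We have $\mathbb E\|\pi_j-\pi^\circ\|_1=O(2^{-j/2})$, so $\sum_j\|\pi_j-\pi^\circ\|_1/\eta_j<\infty$ almost surely. In particular, $\pi_j$ is eventually regular. The inner infimum in (3) lies in $[-\|V\|_\infty,\|V\|_\infty]$, because $p=0$ is allowed. Changing first the arrival law and then the CSI law gives
$$
\|\mathcal T^{\pi_j}_\gamma V-\mathcal T_\gamma^{\pi^\circ}V\|_\infty\le2\|V\|_\infty\|\pi_j-\pi^\circ\|_1.\tag{7}
$$
Apply (6) for $\pi_j$ to the true solution of (4). This yields $\zeta_j:=\sup_\gamma|\theta^{\pi_j}(\gamma)-\theta^{\pi^\circ}(\gamma)|=o(\eta_j)$. By (5),
$$
0\le\theta^{\pi^\circ}(\gamma^\infty)-\theta^{\pi^\circ}(\gamma^j)\le2\zeta_j+\eta_j\big(\psi(\gamma^\infty)-\psi(\gamma^j)\big).
$$
Hence $(\gamma^j)$ is bounded, its limit points maximize $\theta^{\pi^\circ}$, and $\limsup\psi(\gamma^j)\le\psi(\gamma^\infty)$. Therefore $\gamma^j\to\gamma^\infty$.

For fixed $V$, the inner infimum $\chi(\gamma)$ in (3) is concave, nondecreasing and upper semicontinuous. For any $\epsilon\in(0,1)$, eventually $\gamma^j\ge(1-\epsilon)\gamma^\infty$, and then $\chi(\gamma^j)\ge(1-\epsilon)\chi(\gamma^\infty)+\epsilon\chi(0)$. Thus $\chi(\gamma^j)\to\chi(\gamma^\infty)$. The $V^j$ are eventually uniformly bounded, and $\mathcal T$ is nonexpansive in $V$. By (7), every limit point of $V^j$ solves (4) for $(\pi^\circ,\gamma^\infty)$. Uniqueness gives convergence.

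We use Lagrange duality [20, Sec. 8.6]: a convex program with finite value and finitely many strictly feasible inequality constraints has value equal to the maximum of its dual function. The silent plan is strictly feasible. So a plan attaining $J_\Lambda(\pi^\circ,\bar P)$ attains $\theta^{\pi^\circ}(\gamma^\infty)$, and it is greedy by Lemma 1. Similarly, first-order optimality in (5) shows that $\gamma^j$ maximizes $\theta^{\pi_j}(\gamma)-\eta_j\nabla\psi(\gamma^j)\cdot\gamma$. This is the dual function for the budgets $\bar P^j$, so $x^j$ is greedy whenever $\pi_j$ is regular.

**Part (ii).** In slot $i$ of frame $j$, the real power is at most $Y_i=\hat P_b\mathbf 1[\hat P_b\le2^{j/2}\bar P_b]$. Given the earlier frames, $\mathbb EY_i\le\bar P_b$. This proves the first claim.

If $\pi_j$ is regular, the virtual chain is stationary and reaches the all-full state in $m$ steps with probability at least $\delta'$ from every state. Hence, conditionally, $\operatorname{Var}Y_i\le2^{j/2}\bar P_b^2$, and for $k>i$,
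$$|\operatorname{Cov}(Y_i,Y_k)|\le2^{j/2}\bar P_b^2(1-\delta')^{\lfloor(k-i-1)/m\rfloor}.$$
The frame has at most $3\cdot2^j$ slots, so each partial sum has variance $O(2^{3j/2})$. It exceeds its mean by $\epsilon2^j$ with probability $O(2^{-j/2})$. Apply this at the multiples of $\lceil\epsilon2^j\rceil$ and at the end of the frame. By Borel–Cantelli and $Y_i\ge0$, almost surely $\sum_{k\le i}Y_k\le i\bar P_b+O(\epsilon2^j)$ for all $i$ in all late frames. The frames begun by time $T$ have $\sum2^j\le2T$. Letting $\epsilon\downarrow0$ proves the second claim.

**Part (iii).** Open unit squares centered at the BSs are disjoint. So at most $(2\rho+1)^2$ BSs lie within $\rho$ of a given one, and at most $24k$ lie at a distance in $[k,k+1)$ for $k\ge1$. Let $\mathcal N_u$ be the set of links in the region of $u$ with both ends within $\rho$ of $b(u)$. Then $|\mathcal N_u|\le K(2\rho+1)^4$, and $\mathcal N_u$ contains the CCSI of every cluster of $u$ inside the region.

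*Step 1: copying actions.* Suppose that each cluster of a follower system either is silent, or is a cluster of a leader system with the same CCSI and powers. Suppose that the second case holds for the cluster of $u$. The rate in (1) is nonincreasing and 1-Lipschitz in $I_u$, so
$$
(R_u^{\rm l}-R^{\rm f}_u)^+\le\sum_{b\ne b(u)}g_{u,b}P_b^{\rm l}\,\mathbf 1[h^{\rm f}_{u,b}\ne h^{\rm l}_{u,b}].\tag{8}
$$
The sum is over the links present in the follower, and a link absent from the leader counts as different. With common service noise, a service shortfall has probability at most $\kappa$ times the mean of the right side.

For an input $\ell$, let $\varepsilon_\ell$ be the sup-distance between its distribution functions under $\pi_j$ and $\pi^\circ$. For $u$ in region $\Lambda$, put
$$
f_u=\frac2\nu\Big(\varepsilon_{A_u}+\sum_{\ell\in\mathcal N_u}\varepsilon_\ell+\kappa P_0\sum_{b\in\Lambda\setminus\{b(u)\}}g_{u,b}\,\varepsilon_{h_{u,b}}\Big),\qquad o_u=\kappa P_0\sum_{b\notin\Lambda}g_{u,b}.
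$$
Then $\mathbb Ef_u\le2W/(\nu\sqrt{t_j-1})$.

*Step 2: the estimated regions are nearly as good as the true network.* Let $N_\partial$ count the *boundary users*, whose BS is within $\rho$ of a grid line. We claim that
$$
\sum_\Lambda J_\Lambda(\pi_j,\bar P^j)\le J^*+N_\partial+M\sum_uf_u+\eta_jKB.\tag{9}
$$
Fix the estimates. As leader, run any feasible policy of Problem 1 on an independent copy of the true network. For each region, build a follower as follows.

- Replace each input $Y$ by $\hat F^{-1}(U)$, with $U$ uniform on $(F(Y-),F(Y)]$. These inputs follow $\pi_j$. A link changes with probability at most $2\varepsilon_\ell/\nu$ given the whole leader path. An arrival changes with probability at most $N_Q\varepsilon_\ell$. Keep the service noise.
- Keep the leader's clusters that lie in the region, and split the others into silent singletons. A kept cluster copies the powers if its CCSI is unchanged, and is silent otherwise.

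The follower's powers never exceed the leader's. By (8), the long-run average fault probability of a non-boundary user is at most $f_u$. By Lemma 3, the followers' total average cost over $T$ slots exceeds the leader's by at most $N_\partial+M\sum_uf_u+o(1)$.

Average the laws of a follower's $(Q,C,H,p)$ over $T$ slots, along horizons attaining the leader's $\liminf$. These averages are tight as in Appendix A. They satisfy the first condition of Definition 2, because the pattern is chosen before the CSI is seen. They satisfy the second up to $1/T$ in total variation. Any limit point is therefore a plan for $\pi_j$ within the budgets $\bar P$. Mixing it with the silent plan, with weight $\eta_j$, meets the budgets $\bar P^j$ and costs at most $\eta_j$ per user. This proves (9).

*Step 3: the real network follows the virtual regions.* Condition on the history before frame $j$. Now the virtual regions lead and the real network follows. The power cap in Step 4 of Algorithm 1 silences the cluster of $u$ with probability at most $W2^{-j/2}$, by Markov's inequality. Virtual powers depend on a link only through its converted values, so the conditional bound of Lemma 2 applies in (8). Hence, in slot $s$ of the frame,
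$$
\phi_s\le f_u+o_u+W2^{-j/2}+q_s,\qquad q_s:=\frac{2W}{\nu\sqrt s}.
$$
Put $q_0=1$. If slot $t$ is slot $i$ of frame $j$, then Lemma 3 and (9) bound its conditional excess cost over $J^*$ by
$$
N_\partial+\frac{KB}L+\sum_u\Big[M\big(2f_u+o_u+W2^{-j/2}\big)+\sum_{s=0}^iq_sa_{i-s}\Big].\tag{10}
$$

*Step 4: averaging.* The claim is trivial for $t<4$, so let $2^k\le t<2^{k+1}$ with $k\ge2$. Then $j\in\{k-1,k\}$, so $2^j>t/4$ and $t_j-1>t/8$. Each value of $i$ has probability at most $4/t$. Therefore
$$
\mathbb E\sum_{s=0}^iq_sa_{i-s}\le\frac{4M}t\sum_{s=0}^tq_s\le\frac{18MW}{\nu\sqrt t},\qquad\mathbb E\big[2f_u+W2^{-j/2}\big]\le\frac{14W}{\nu\sqrt t}.
$$
The shifted grid separates two BSs at distance $r$ with probability at most $\min\{1,2r/L\}$. Hence $\mathbb Eo_u\le96\kappa GP_0\varphi(L)$. Also $\mathbb EN_\partial\le4\rho KB/L$ and $1/L\le\varphi(L)$. Substituting in (10) proves (iii). ∎

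## Appendix D: Proof of Theorem 2

In all three constructions $d_u=\lfloor R+\xi\rfloor$, the queues start full, and unspecified links are zero. Let $\mathbf e_1,\mathbf e_2$ be the unit row vectors.

In the first two, the BSs are consecutive integers on a line, and the feasible clusters are singletons and adjacent pairs. We take $N_Q=2$, $c_u=\mathbf 1[Q_u=2]$ and $\bar P_b=e^2-1$. Full power on a unit link without interference then empties a queue.

**First bound.** Take BSs $0,\dots,2n$ with $n=L+1$, and a user $u_i$ at each BS $i$. Put $h_{u_{i+1},i}=\mathbf e_1$ and $h_{u_{i-1},i}=\mathbf e_2$. A pair can empty both of its queues without causing interference, while a singleton cannot serve. Arrivals are uniform on $\{0,2\}$ at the two ends and on $\{1,2\}$ elsewhere. Inner queues are thus never empty.

Call a slot a *miss* if some singleton has a nonempty queue. That queue is full in the next slot, so
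$$\mathbb Ec(Q(t+1))\ge B/2+\Pr[\text{miss at }t]/2.$$
A central controller can leave out an end with an empty queue if there is one, leave out BS 2 otherwise, and pair the rest. Each end queue then equals its last arrival, so $J^*\le B/2+1/8$.

Consider a local algorithm. Slot 1 is a miss, since $B$ is odd. For $t\ge2$, the cluster of BS $n$ is independent of the two end arrivals in slot $t-1$. If both are nonzero, a miss is certain. If only the left one is, avoiding a miss forces the pairs $\{0,1\},\{2,3\},\dots$. If only the right one is, it forces $\{1,2\},\{3,4\},\dots$. These give BS $n$ different partners. So $\Pr[\text{miss at }t]\ge1/2$, and $\Delta(t)\ge1/(8B)$.

**Second bound.** Take BSs $0,1,2$ and one user, at BS 1, with arrivals uniform on $\{1,2\}$. Its links from BSs 0 and 2 equal $\mathbf e_1$ with probabilities $\frac12+\epsilon$ and $\frac12-\epsilon$, in either order, and are zero otherwise. Let $\epsilon=1/(10\sqrt T)$.

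Always pairing with the better BS shows that $J^*\le\frac12+\frac12(\frac12-\epsilon)$. Any other choice in a slot adds at least $\epsilon$ to this expected cost. Over $T$ slots, the Kullback–Leibler divergence between the two input laws is at most $2T\cdot4\epsilon^2/(\frac14-\epsilon^2)\le\frac13$. By Pinsker's inequality, the two probabilities of a wrong choice add up to at least $1/2$ in every slot. So $\bar\Delta(T)\ge\epsilon/12$ on one of the two networks.

**Third bound.** Place one group of cells on $\{0,\dots,L-1\}^2$ and a second group on its translate by $(2L,0)$. Distances between the groups lie in $(L,3L)$. Only singletons are feasible, $N_Q=1$, and direct links equal $\mathbf e_1$. Each link from a first-group BS to a second-group user equals $(3L)^{-\alpha/2}\mathbf e_1$. Put
$$z_0=e-1,\qquad\bar P_b=z_0/2,\qquad\epsilon=3^{-\alpha}L^{2-\alpha},\qquad\beta=\epsilon/104.$$
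The costs are $\beta Q_u$ in the first group and $Q_u$ in the second. First-group arrivals are Bernoulli$(1/2)$. Second-group arrivals are always 1 in network I, and Bernoulli$(1/2)$ in network II.

Let $y(t)$ be the average of $\min\{1,P_b(t)\}$ over the first group, and let $\bar y=\frac1T\sum_{t\le T}\mathbb Ey(t)$. By locality, $y$ has the same law in both networks and is independent of the second group's arrivals.

In network I, using power $z_0$ at each nonempty first-group queue gives $J^*\le L^2(1+\beta/2)$. Under the algorithm, a first-group queue is nonempty with probability at least $1/2$. Its service probability is at most $\min\{1,P_b\}$. The average excess cost is therefore at least $L^2\beta(\frac14-\frac{\bar y}2)$.

In network II, silencing the first group gives $J^*\le L^2(\beta+\frac12)$. Under the algorithm, a second-group user has $I_u\ge\epsilon y$, where $\epsilon y\le1$. With $z=p_u/(1+I_u)$, its probability of receiving no service is
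$$
(1-\ln(1+z))^+\ge\frac{(z_0-z)^+}e\ge\frac{(1+\epsilon y)z_0-p_u}{2e}.
$$
Its queue is nonempty if there was an arrival in the previous slot. This event has probability $1/2$ and is independent of $y$. (For $t=1$, use an independent coin in its place.) Hence
$$
\mathbb EQ_u(t+1)\ge\frac12+\frac1{4e}\Big(\frac{z_0}2\big(1+\epsilon\,\mathbb Ey(t)\big)-\mathbb Ep_u(t)\Big).
$$
By the power constraint and $z_0/(8e)>1/13$, the average excess cost is at least $L^2(\epsilon\bar y/13-\beta)$.

Use network I if $\bar y\le1/4$, and network II otherwise. The excess is at least $L^2\beta/8$, and $B=2L^2$. ∎

## Appendix E: Proof of Theorem 3

Put $\sigma=L^{1/(4-\alpha)}\in[1,L]$. Let $L'\ge L^{1/(\alpha-2)}$ be a multiple of $L$, so that $\varphi(L')=O(1/L)$. A randomly shifted grid of side $L'$ defines *zones*. Subdividing it into squares of side $L$ defines the regions. The BSC computes the LMs, potentials and plans of Algorithm 1 for the zones, so (i) holds for zones.

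**The algorithm within a frame.** Fix a frame of length $n$ and a zone $\Sigma$, and condition on the earlier history. List in time order the independent variables $X=(X_k)$ that would drive the virtual zone during the frame. These are its inputs, service noises and private randomizations. Let $\mu_k$ be the law of $X_k$. They determine the virtual matrices $S_b(t)$, whose Frobenius norm is at most $P_{\max}$. Define
$$Z_b(t)=S_b(t)+\sigma\mathsf N_b(t),$$
where the $\mathsf N_b(t)$ are independent standard Gaussian vectors in the real Euclidean space of Hermitian matrices. Comparing with pure noise bounds the mutual information by $I(X;Z)\le n|\Sigma|P_{\max}^2/(2\sigma^2)$.

At the start of the frame, the BSC draws $Z$ from its marginal law and sends it, with the plan, to the RMs of the zone. Each RM $\Lambda$ generates its own copy $X^\Lambda$ of the *whole zone*, drawing $X^\Lambda_k$ from the conditional law $\mathcal L(X_k\mid X_{<k},Z)$.

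If coordinate $k$ is $A_u$, $\xi_u$ or $h_{u,b}$ for a user $u$ of $\Lambda$, the RM also holds a value $\tilde X_k$, namely the converted input or the real service noise. This value has law $\mu_k$ and is independent of $(X^\Lambda_{<k},Z)$. The RM then draws $X_k^\Lambda$ by maximal coupling with $\tilde X_k$. Both laws are known to it, so this is implementable.

The RM applies those clusters of its copy that lie in $\Lambda$, with the silencing rules of Algorithm 1. Its other BSs are silent singletons. Since $(X^\Lambda,Z)$ has the law of $(X,Z)$, the proof of (ii) is unchanged.

**Coupling errors.** Given $(X^\Lambda_{<k},Z)$, the probability that $X_k^\Lambda\ne\tilde X_k$ is the total variation distance between $\mathcal L(X_k\mid X_{<k},Z)$ and $\mu_k$. Let $\tau_k^2$ be the mean square of this distance. Pinsker's inequality and the chain rule give
$$
\sum_k\tau_k^2\le\tfrac12I(X;Z)=O(n|\Sigma|/\sigma^2).\tag{11}
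$$

**Faults.** Compare each real queue with its counterpart in the copy of its own RM. These counterparts have the marginals of the zone plans, so their total cost obeys (9) for zones. Users within $\rho$ of a fine grid line cost $O(1/L)$ per cell on average.

Let $u$ be any other user, in region $\Lambda$, at distance $r_u$ from the fine grid lines. A fault requires a mismatch in $A_u$, $\xi_u$ or $\mathcal N_u$, an active power cap, or a service shortfall caused by excess interference. Let
$$\mathcal D_u=\{b\in\Sigma\setminus\Lambda:|u-b|\ge\sigma\}.$$
Write $h_b,\tilde h_b,h_b^\Lambda$ for the real, converted and copied values of link $(u,b)$, and $\Lambda(b)$ for the region of $b$. The real $S_b$ is either $0$ or $S_b^{\Lambda(b)}$. So the excess interference is at most
$$
P_{\max}\!\!\sum_{b\in\Sigma\setminus\{b(u)\}}\!\!g_{u,b}\big(\mathbf 1[h_b\ne\tilde h_b]+\mathbf 1[\tilde h_b\ne h_b^\Lambda]\big)+P_{\max}\!\!\sum_{b\notin\Lambda\cup\mathcal D_u}\!\!g_{u,b}+\sum_{b\in\mathcal D_u}\big(\tilde h_bS_b^{\Lambda(b)}\tilde h_b^*-h_b^\Lambda S_b^\Lambda h_b^{\Lambda*}\big).
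$$
Averaged over the shift, the middle sum is
$$O\Big(\varphi(L')+\sum_{k\le\sigma}k^{2-\alpha}/L\Big)=O(\sigma^{3-\alpha}/L).$$
With $\mathsf N^\Lambda=(Z-S^\Lambda)/\sigma$, the last sum equals
$$
\sum_{b\in\mathcal D_u}\big(\tilde h_bZ_b\tilde h_b^*-h_b^\Lambda Z_bh_b^{\Lambda*}\big)+\sigma\sum_{b\in\mathcal D_u}h^\Lambda_b\mathsf N_b^\Lambda h_b^{\Lambda*}-\sigma\sum_{b\in\mathcal D_u}\tilde h_b\mathsf N_b^{\Lambda(b)}\tilde h_b^*.\tag{12}
$$

Each $\mathsf N^\Lambda$ is standard Gaussian and independent of $X^\Lambda$. For $\Lambda'\ne\Lambda$, the array $\mathsf N^{\Lambda'}$ is independent of the converted links of $u$. Split the two Gaussian sums in (12) by the region $\Lambda'$ of $b$. Each piece has mean absolute value at most $\sigma(\sum_{b\in\mathcal D_u\cap\Lambda'}g_{u,b}^2)^{1/2}$.

- The eight adjacent squares contribute $O(\sigma\max\{r_u,\sigma\}^{1-\alpha})$. Since $r_u$ has density at most $4/L$ and $\alpha>2$, this averages to $O(\sigma^{3-\alpha}/L)$.
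- A square at grid offset $z$ with $|z|\ge2$ contributes $O(\sigma L^{1-\alpha}|z|^{-\alpha})$. These add up to $O(\sigma L^{1-\alpha})$, which is $O(\sigma^{3-\alpha}/L)$ because $\sigma\le L$.

A term of the first sum in (12) has absolute value at most $2g_{u,b}\|Z_b\|\mathbf 1[\tilde h_b\ne h_b^\Lambda]$. Let $k$ be the coordinate of this link. By Cauchy–Schwarz, the mean of this bound is $O(g_{u,b}\sigma\tau_k)=O(|u-b|^{1-\alpha}\tau_k)$.

Now add the fault bounds over the users of the zone and the slots of the frame. Each $\tau_k$ has total coefficient $O(1)$ for an arrival or a service noise, and $O((1+|u-b|)^{1-\alpha})$ for a link $(u,b)$. Since $\alpha>2$, the squares of these coefficients sum to $O(n|\Sigma|)$. By Cauchy–Schwarz and (11), all coupling errors together contribute $O(n|\Sigma|/\sigma)$.

The conversion errors, the power cap and the terms $f_u$ in (9) contribute $O(2^{j/2})$ per user in frame $j$, by the estimates of Appendix C. Sum Lemma 3 over the frames begun by time $T$, whose total length is at most $6T$. This gives
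$$
\bar\Delta(T)=O\Big(\frac1\sigma+\frac{\sigma^{3-\alpha}}L+\frac1{\sqrt T}\Big)=O\big(L^{-1/(4-\alpha)}+T^{-1/2}\big).\qquad∎
$$

## References

[1] Y. Cui, Q. Huang and V. K. N. Lau, "Queue-aware dynamic clustering and power allocation for network MIMO systems via distributive stochastic learning," arXiv:1012.3877, 2010.

[2] J. Abounadi, D. Bertsekas and V. S. Borkar, "Learning algorithms for Markov decision processes with average cost," *SIAM J. Control Optim.*, vol. 40, 2001.

[3] A. Kar, S. Chandak, R. Singh and S. Bhatnagar, "$O(1/n)$ convergence rate for RVI Q-learning," arXiv:2611.07676, 2026.

[4] K. Yu, S. Bae and D. Lee, "Learning infinite-horizon average-reward CMDPs via state augmentation," arXiv:2609.39093, 2026.

[5] G. Qu, Y. Lin, A. Wierman and N. Li, "Scalable multi-agent reinforcement learning for networked systems with average reward," arXiv:2006.06626, 2020.

[6] S. Chakraborty, A. K. Rege, C. Monteleoni and L. Chen, "A unified framework for locality in scalable MARL," arXiv:2602.16966, 2026.

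[7] Y. Zhang, Y. Murthy, L. Shi and A. Wierman, "Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies," arXiv:2611.04072, 2026.

[8] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen and A. Wierman, "Global convergence of localized policy iteration in networked multi-agent reinforcement learning," arXiv:2211.17116, 2022.

[9] D. Ying, Y. Zhang, Y. Ding, A. Koppel and J. Lavaei, "Scalable primal-dual actor-critic method for safe multi-agent RL with general utilities," arXiv:2305.17568, 2023.

[10] F. Zhang, Y. Cui, V. K. N. Lau and A. Liu, "Distributed stochastic optimization for weakly coupled systems with applications to wireless communications," arXiv:1606.07606, 2016.

[11] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[12] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

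[13] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," in *Proc. NeurIPS*, 2023.

[14] A. A. Borovkov, *Ergodicity and Stability of Stochastic Processes*. Wiley, 1998.

[15] V. Vovk, A. Gammerman and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.

[16] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, vol. 176, 2020.

[17] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[19] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[20] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.
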